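\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\title{The Exact Price of Stability of Interdependent Scheduling Games with Uniform Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an interdependent scheduling game, each of $k$ players orders her own services, and a service pays only once it and all its prerequisites are deployed. Abeliuk et al.\ (2016) proved that, with uniform rewards, a pure Nash equilibrium exists and can be found in polynomial time. We strengthen this theorem with an optimal welfare guarantee. With uniform rewards, any schedule can be converted in linear time into an equilibrium that keeps at least a $1/\gamma_k$ fraction of its welfare, where $\gamma_2=(11-\sqrt{13})/6$ and $\gamma_k=(3k+1)/6$ for $k\ge3$. For every $k\ge 2$ this constant is best possible, so it is the exact price of stability. Still for uniform rewards, we determine the price of anarchy, give a tie-breaking rule under which best responses converge from every starting schedule, and show that the welfare of the best equilibrium is NP-hard to approximate within any constant factor below $\gamma_k$.
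\end{abstract}

\section{Introduction}

After a storm or an earthquake, several companies repair their networks at once, and a repair by one of them is often useless until another has finished its part. An emergency authority can draw up a joint plan. However, a company that earns more by reordering its own repairs has no reason to follow that plan. The authority therefore needs a plan that is both stable and good for the community.

\citet{isg} introduced \emph{interdependent scheduling games} (ISGs) to model this situation. Their main positive result, their Theorem~7, is that every ISG with uniform rewards has a pure Nash equilibrium (PNE), computable in polynomial time. That theorem gives stability but says nothing about how much welfare stability costs. The usual measure of this cost is the \emph{price of stability}, the ratio of the optimal welfare to the welfare of the best PNE. Their results leave its worst-case value between $23/22$ and $(q+1)/2$, where $q$ is the number of services per player.

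\textbf{Contributions.}\;
For $k\ge2$ players, let
\[
\gamma_2=\frac{11-\sqrt{13}}{6}\approx1.232,
\qquad
\gamma_k=\frac{3k+1}{6}\quad(k\ge3).
\]
Our main result (Theorem~\ref{thm:main}) is that, with uniform rewards, any given schedule can be turned in linear time into a PNE with at least $1/\gamma_k$ of its welfare. In particular, some PNE is within a factor $\gamma_k$ of the optimum. For no $k$ does a smaller constant work for all $q$, whatever the running time (Theorem~\ref{thm:tight}).

We prove several further results for uniform rewards. The players can find a PNE themselves: with a simple tie-breaking rule, best responses converge within $k(q-1)$ rounds from any start and in any order of play. The price of anarchy is exactly $k(q+1)/(q+2k-1)$. For each fixed $k\ge2$, the welfare of the best PNE is NP-hard to approximate within $\gamma_k-\varepsilon$. We also observe that welfare maximization is NP-complete for two players, which answers a question of Abeliuk et al. Under an assumption of \citet{bk}, the factor $k$ achieved by every PNE is the best constant achievable in polynomial time. Finally, for general rewards we give two small games without a PNE, refuting a minimality conjecture of Abeliuk et al.

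\section{Related Work}

The closest work is \citet{isg}, and we know of no later improvement of their bounds. For uniform rewards they give a greedy best-response algorithm, which our Lemma~\ref{lem:br} refines. They also show that best responses can cycle, that the price of anarchy lies between $k(q+1)/(q+2k-1)$ and $(q+1)/2$, and that welfare maximization is NP-complete when the number of players is part of the input. Decentralized restoration has been studied in other network models by \citet{sharkey} and \citet{smith}.

Bounding the price of stability by moving from an optimum to an equilibrium is a standard approach \citep{ansh}. It usually relies on a potential function of the game, which ISGs lack because best responses cycle. We instead use the given schedule as a priority list, in the spirit of the list scheduling of \citet{graham}. Our convergence result implies that ISGs with uniform rewards are weakly acyclic, a notion that goes back to \citet{young}.

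On the complexity side, \citet{frv} proved that it is NP-complete to decide whether row and column permutations can make a square $0/1$ matrix triangular. Reading the rows and columns as the services of two players already yields our Theorem~\ref{thm:two}. We give a direct reduction because Theorem~\ref{thm:best} builds on it. Theorem~\ref{thm:approx} applies the bipartite gap problem that \citet{bk} used for single-machine scheduling.

\section{The Model}

We use the model of \citet{isg}. There are $k\ge2$ players. Player $i$ owns a set $T_i$ of $q$ \emph{services}, and $T$ is the disjoint union of these sets. Dependencies form a transitive acyclic digraph $G=(T,E)$. If $(u,v)\in E$, then $v$ \emph{depends on} $u$, and $u$ is a \emph{predecessor} of $v$. In constructions we leave out edges implied by transitivity.

In a \emph{schedule} $\pi$, each player deploys one of her services at each time $1,\dots,q$. A service is \emph{active} at time $t$ if it and all its predecessors have been deployed by time $t$. We write $A_t(\pi)$, or just $A_t$, for the set of these services. Thus $\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_q=T$. A service $v$ pays its owner a reward $r(v)\ge0$ at each time when it is active. Except in Section~\ref{sec:general}, rewards are \emph{uniform}, meaning $r\equiv1$. The utility of player $i$ and the welfare are then
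\[
R_i(\pi)=\sum_{t=1}^q|A_t\cap T_i|,\qquad W(\pi)=\sum_{t=1}^q|A_t|.
\]
A schedule is a \emph{PNE} if no player can raise her utility by changing only her own order.

\begin{example}\label{ex:basic}
Let $k=q=3$. Player 1 owns $p_1,p_2,e$ and deploys them in this order. Player 2 owns $d,c,c'$. The services $p_2$ and $d$ depend on $p_1$, and $c$ and $c'$ depend on $p_2$. The service $e$ and all services of Player 3 depend on both $c$ and $c'$. The order $(c,c',d)$ gives Player 2 utility $5$, and the welfare is $16$. She prefers $(d,c,c')$, which gives her $6$ but lowers the welfare to $15$.
\end{example}

A set $X\subseteq T$ is \emph{$t$-feasible} if it contains all predecessors of its members and $|X\cap T_i|\le t$ for all $i$. By transitivity, $A_t$ is $t$-feasible. A service is \emph{ready} for $X$ if it lies outside $X$ and all its predecessors lie in $X$. If $X\subsetneq Y$ are both $t$-feasible, then a service of $Y\setminus X$ with no predecessor in $Y\setminus X$ is ready for $X$. Hence a $t$-feasible set $X$ is \emph{maximal} under inclusion if and only if the owner of every service that is ready for $X$ has $t$ services in $X$.

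We fix a topological order of $G$. The \emph{activation list} of a schedule sorts $T$ by the time at which services become active, with ties broken by the fixed order. This list is again a topological order, and each $A_t$ is an initial segment of it.

\section{Best Responses}

Fix a schedule $\pi$. We call player $i$ \emph{slack} at time $t$ if $|A_t\cap T_i|<t$ and one of her services is ready for $A_t$. Thus $A_t$ is maximal exactly when nobody is slack at time $t$.

Let $U_t$ be the set of services of player $i$ whose predecessors outside $T_i$ are all deployed by time $t$. Starting from $B_0=\emptyset$, obtain $B_t$ from $B_{t-1}$ by adding services of $U_t\setminus B_{t-1}$, in the order of the activation list of $\pi$, until $|B_t|=\min(t,|U_t|)$. The \emph{conservative response} of player $i$ deploys her services in the order in which they were added.

\begin{lemma}\label{lem:br}
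With uniform rewards, the following hold.
\begin{enumerate}
\item[(i)] The conservative response is a best response, and it deploys $B_t$ by time $t$.
\item[(ii)] Player $i$ is playing a best response in $\pi$ if and only if she is never slack.
\item[(iii)] If she is not slack before time $t$, then $A_s\cap T_i\subseteq B_s$ for all $s\le t$. If in addition she is slack at time $t$, then $B_t$ contains a service that is ready for $A_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) No order gives player $i$ more than $\min(t,|U_t|)$ active services at time $t$. By transitivity, $U_t$ contains all predecessors in $T_i$ of its members. So does $B_t$, because the list is topological. Since $|B_t|\le t$, the conservative response deploys $B_t$ by time $t$, and all of $B_t$ is then active. The upper bound is therefore attained for all $t$ at once.

(ii) By (i), it suffices to show that she is slack at time $t$ if and only if $|A_t\cap T_i|<\min(t,|U_t|)$. We have $A_t\cap T_i\subseteq U_t$, and any service of hers that is ready for $A_t$ lies in $U_t\setminus A_t$. Conversely, suppose that $U_t\setminus A_t$ is nonempty, and let $v$ be its first listed member. All predecessors of $v$ are deployed by time $t$, so by transitivity they are all active. Hence $v$ is ready for $A_t$.

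(iii) Suppose that $B_{s-1}=A_{s-1}\cap T_i$, as is true for $s=1$. The set $A_s\cap T_i$ is an initial segment of the list restricted to $T_i$. It lies in $U_s$ and has at most $\min(s,|U_s|)$ members, so it is contained in $B_s$. If she is not slack at time $s$, the two sets are equal and the induction continues. Otherwise $B_s$ also contains the first listed member of $U_s\setminus A_s$, which is ready for $A_s$.
\end{proof}

This gives a description of all equilibria, which we use throughout.

\begin{theorem}\label{thm:char}
With uniform rewards, a schedule is a PNE if and only if each $A_t$ is a maximal $t$-feasible set. Moreover, every chain $X_1\subseteq\dots\subseteq X_q$ in which each $X_t$ is a maximal $t$-feasible set is the chain of active sets of a PNE.
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:br}(ii). For the second, note that $X_q=T$, and let each player deploy her services in the order in which they enter the chain. Then $X_t$ is deployed by time $t$, so $X_t\subseteq A_t$. Maximality gives $X_t=A_t$.
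\end{proof}

\section{Welfare Maximization}

Our main theorem takes a schedule as input. This section explains why we cannot expect to compute an optimal one first, even for two players.

\medskip\noindent
\textbf{Problem:} \textsc{ISG Welfare}.\\
\textbf{Instance:} An ISG and an integer $K$.\\
\textbf{Question:} Does some schedule have welfare at least $K$?

\begin{theorem}\label{thm:two}
For every fixed $k\ge2$, \textsc{ISG Welfare} with uniform rewards is NP-complete.
\end{theorem}

\begin{proof}
Membership in NP is clear. For a set $S$ of vertices of an undirected graph $H$, let $\partial S$ consist of the vertices of $S$ that have a neighbor outside $S$. In \textsc{Vertex Separation}, we are given $H$, with a vertex set $V$ of size $n$, and an integer $0\le w<n$. We ask whether $V$ has an ordering in which every prefix $S$ satisfies $|\partial S|\le w$. The least such $w$ equals the pathwidth of $H$ \citep{kin}, so the problem is NP-complete \citep{acp}.

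Player 2 owns $V$, and Player 1 owns $\bar V=\{\bar v:v\in V\}$. The service $\bar v$ depends on $v$ and on all neighbors of $v$. Give all $k$ players isolated services until each has $q=n+w$, and put $K=kq(q+1)/2$. Every player other than Player 1 has $t$ active services at each time $t$. If $S$ is the part of $V$ deployed by time $t$, then for Player 1 we have
\[
|U_t|=w+|S|-|\partial S|.
\]
By Lemma~\ref{lem:br}, welfare $K$ is attainable if and only if Player 2 has an order with $|U_t|\ge t$ for all $t$. Since $|S|\le t$, such an order satisfies $|\partial S|\le w$ for every prefix $S$ of its restriction to $V$. Conversely, if $V$ has an ordering as required, Player 2 deploys $V$ first in that order. Then $|U_t|\ge t$ for $t\le n$, and $|U_t|=q$ afterwards.
\end{proof}

The next assumption is used only in Theorem~\ref{thm:approx}. It follows from the variant of the Unique Games Conjecture proposed by \citet[Section~7.2]{bk}; see \citet[Theorem~4]{bn} for this formulation.

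\begin{assumption}\label{ass:bk}
For every $\delta>0$ with $1/\delta$ an integer, it is NP-hard to distinguish the following cases for a bipartite graph whose sides $V$ and $V'$ have $n$ vertices each.

\emph{Yes:} The sides can be partitioned into blocks $V_1,\dots,V_{1/\delta}$ and $V'_1,\dots,V'_{1/\delta}$, each of size at least $(1-\delta)\delta n$, with no edge between $V_a$ and $V'_b$ when $b<a$.

\emph{No:} Any two sets $S\subseteq V$ and $S'\subseteq V'$ of size at least $\delta n$ are joined by an edge.
\end{assumption}

\begin{theorem}\label{thm:approx}
Fix $k\ge2$ and $\varepsilon>0$. Under Assumption~\ref{ass:bk}, the maximum welfare of a $k$-player ISG with uniform rewards is NP-hard to approximate within a factor $k-\varepsilon$. The same holds for the maximum welfare of a PNE.
\end{theorem}

\begin{proof}
Player 1 owns $V$. Every other player owns a copy of $V'$, in which each service depends on its neighbors in $V$.

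In the Yes case, let everyone deploy block by block. The first $b$ blocks of either side contain between $(b-1)\delta n$ and $(b+1)\delta n$ vertices. So each player has at least $t-3\delta n$ active services at time $t$, and the welfare is at least $kn^2(1/2-3\delta)$. Now let Players $2,\dots,k$ switch to best responses. Nobody depends on them and Player 1 is indifferent, so the result is a PNE with at least this welfare.

In the No case, at any time $t\le(1-\delta)n$ at least $\delta n$ services of $V$ are undeployed. Each of Players $2,\dots,k$ then has fewer than $\delta n$ active services. Every schedule thus has welfare at most $n^2(1/2+2k\delta)+O(kn)$. The ratio of the two bounds exceeds $k-\varepsilon$ for small $\delta$ and large $n$.
\end{proof}

\section{Nash Dynamics and Equilibria}

We first show that the best-response cycles found by \citet{isg} disappear when ties are broken conservatively. In each \emph{move}, an arbitrary set of players is selected. Those selected players who are not playing a best response switch simultaneously to their conservative responses. A \emph{round} is a sequence of consecutive moves in which every player is selected at least once.

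\begin{theorem}\label{thm:dyn}
With uniform rewards, these dynamics reach a PNE from any schedule within $k(q-1)$ rounds.
\end{theorem}

\begin{proof}
For a schedule that is not a PNE, let $t$ be the first time at which somebody is slack, and put $\Phi=|A_t|$. As $t<q$, we have $0\le\Phi<k(q-1)$.

Consider one move, and let $A'_s$ be the new active sets. By Lemma~\ref{lem:br}(iii), for each $s\le t$ all of $A_s$ is still deployed by time $s$, so $A'_s\supseteq A_s$. For $s<t$, maximality gives $A'_s=A_s$, so still nobody is slack before time $t$. If $A'_t=A_t$, then $t$, $\Phi$ and the set of players slack at time $t$ are unchanged. Otherwise $\Phi$ strictly increases or a PNE is reached. By Lemma~\ref{lem:br}(iii), we have $A'_t\ne A_t$ whenever a player who is slack at time $t$ is selected. So every round increases $\Phi$ or reaches a PNE.
\end{proof}

\subsection{ISGs with Uniform Rewards}

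We now come to the main result.

\begin{theorem}\label{thm:main}
Given a $k$-player ISG with uniform rewards and any schedule $\sigma$, one can compute in time $O(|T|+|E|)$ a PNE $\pi$ with $W(\pi)\ge W(\sigma)/\gamma_k$. In particular, every such game has a PNE with at least $1/\gamma_k$ of the maximum welfare.
\end{theorem}

The equilibrium follows the activation list of $\sigma$ as far as stability allows. At each time, one player holds up the list. If this is nearly always the same player, then $\sigma$ cannot advance much faster. If the role changes hands, then several players have many active services. The proof quantifies this trade-off.

\begin{proof}
Write $\gamma=\gamma_k$ and $O_s=A_s(\sigma)$. ``The list'' means the activation list of $\sigma$.

\medskip\noindent\textbf{Step 1: the equilibrium.}
Put $A_0=\emptyset$. For $t=1,\dots,q$, let $f_t$ be the first listed service outside $A_{t-1}$. It exists because $|A_{t-1}|\le k(t-1)<|T|$, and it is ready for $A_{t-1}$. Hence $A_{t-1}\cup\{f_t\}$ is $t$-feasible. Extend it to a maximal $t$-feasible set $A_t$ by repeatedly adding a ready service whose owner has fewer than $t$ services in the set. By Theorem~\ref{thm:char}, the $A_t$ are the active sets of a PNE $\pi$.

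The list can be computed by topological sorting and bucket sorting, and the $f_t$ are found in one pass over it. We keep, for each service, the number of its missing predecessors and, for each player, a list of her ready services. We inspect a player once in each iteration, and again whenever one of her services becomes ready or is added. As $kq=|T|$, the total time is $O(|T|+|E|)$.

\medskip\noindent\textbf{Step 2: coloring the time axis.}
Let $b_t$ be the owner of $f_t$, and let $n_i(t)=|A_t\cap T_i|$. Since $A_{t-1}$ is maximal and $f_t$ is ready for it,
\begin{equation}\label{eq:full}
n_{b_t}(t-1)=t-1,\qquad n_{b_t}(t)=t.
\end{equation}
Give the real interval $(t-1,t]$, which we call \emph{slot} $t$, the color $b_t$. For $x\in[0,q]$, the \emph{load} $\lambda_i(x)$ is the length of the part of $(0,x]$ that has color $i$. Put
\[
\beta(x)=\max_i\lambda_i(x),\qquad y(x)=x-\beta(x).
\]
Call slot $t$ \emph{leading} if $\lambda_{b_t}(t-1)=\beta(t-1)$, and \emph{trailing} otherwise. Loads are integers at integer times. Therefore, in a leading slot $\beta$ grows at unit rate and $y$ is constant, while in a trailing slot $y$ grows at unit rate and $\beta$ is constant. A \emph{run} is a maximal interval of one color. It consists of trailing slots followed by leading slots, and either part may be empty.

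For $x$ in slot $t$, define $m_i(x)=n_i(t-1)+x-(t-1)\ge0$. By \eqref{eq:full},
\begin{equation}\label{eq:last}
m_i(x)\ge z\quad\text{whenever a point $z\le x$ has color $i$.}
\end{equation}
For a nonempty set $J$ of players, apply this to the last point of $(0,x]$ whose color is in $J$, if there is one. We obtain
\begin{equation}\label{eq:load}
\max_{i\in J}m_i(x)\ge\sum_{i\in J}\lambda_i(x).
\end{equation}
Finally, omitting the argument $x$, define
\[
h=\begin{cases}
\sum_i\bigl(\gamma m_i-\min(m_i,\beta)\bigr)-ky&\text{in leading slots},\\[2pt]
\gamma\sum_i m_i-kx&\text{in trailing slots}.
\end{cases}
\]
It suffices to prove
\begin{equation}\label{eq:goal}
\gamma W(\pi)-W(\sigma)\ \ge\ \int_0^q h\,dx\ \ge\ 0.
\end{equation}

\medskip\noindent\textbf{Step 3: the first inequality of \eqref{eq:goal}.}
Since $|A_q|=kq$, we have
\begin{equation}\label{eq:pi}
\int_0^q\sum_i m_i\,dx=\sum_{t=0}^{q-1}|A_t|+\frac{kq}2=W(\pi)-\frac{kq}2.
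\end{equation}
Let $L=\beta(q)$. For each $s\in\{0,\dots,L-1\}$, there is exactly one leading slot $t$ in which $\beta$ grows from $s$ to $s+1$. Player $b_t$ owns $s+1$ of the services $f_1,\dots,f_t$, and none of these is listed after $f_t$. As $O_s$ is an $s$-feasible initial segment of the list, it cannot contain $f_t$. Hence $O_s\subseteq A_{t-1}$, and
\[
|O_s|+\frac k2\le\sum_i\min\bigl(n_i(t-1),s\bigr)+\frac k2=\int_{t-1}^t\sum_i\min(m_i,\beta)\,dx.
\]
For $s\in\{L,\dots,q-1\}$ we use $|O_s|+k/2\le ks+k/2=\int_s^{s+1}kx\,dx$. Summing over $s=0,\dots,q-1$ gives
\[
W(\sigma)-\frac{kq}2\le\int_{\text{leading}}\sum_i\min(m_i,\beta)\,dx+\frac{k(q^2-L^2)}2.
\]
Because $\int_{\text{leading}}\beta\,dx=L^2/2$, the last term equals $\int_{\text{leading}}ky\,dx+\int_{\text{trailing}}kx\,dx$. Together with \eqref{eq:pi} and $\gamma>1$, this yields
\[
\int_0^q h\,dx\le\gamma\Bigl(W(\pi)-\frac{kq}2\Bigr)-\Bigl(W(\sigma)-\frac{kq}2\Bigr)\le\gamma W(\pi)-W(\sigma).
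\]

\medskip\noindent\textbf{Step 4: the second inequality of \eqref{eq:goal}.}
Let
\[
P(\beta,y)=\tfrac12\bigl[(\gamma-1)\beta^2+2(2\gamma-k-1)\beta y+(\gamma+2-k)y^2\bigr].
\]
Put $\psi=P(\beta,y)$ when $y\le\beta$, and $\psi=0$ when $y>\beta$. We first check that $\psi$ is a nonnegative continuous function of $x$.

If $k=2$, then $y$ is the smaller of the two loads, so $y\le\beta$ always. Moreover $(2\gamma-3)^2-\gamma(\gamma-1)=3\gamma^2-11\gamma+9=0$, so $P$ is the square of a real linear form. If $k\ge3$, then $2\gamma-k=1/3$ and $\gamma\ge5/3$, and
\[
P=\tfrac12(\beta-y)\bigl((\gamma-1)\beta+(\gamma-\tfrac73)y\bigr).
\]
This vanishes when $y=\beta$. For $y\le\beta$ the last factor is at least $(2\gamma-\frac{10}3)y\ge0$.

Since $\psi=0$ at $x=0$, it remains to show that the integral of $h$ is at least the change in $\psi$ over each leading slot and over the trailing part of each run.

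\emph{Leading slots.} The player whose color $x$ has satisfies $m_i\ge x=\beta+y$ and has load $\beta$. The others have total load $y$, so by \eqref{eq:load} one of them has $m_j\ge y$. The function $m\mapsto\gamma m-\min(m,\beta)$ is nonnegative and increasing for $m\ge0$. Therefore
\[
h\ge(\gamma-1)\beta+(2\gamma-k)y-\min(y,\beta).
\]
If $y\le\beta$, the right side equals $\partial P/\partial\beta$. If $y>\beta$, then $k\ge3$, and it equals $(\gamma-2)\beta+y/3\ge(\gamma-\frac53)\beta\ge0$. So $h\ge d\psi/dx$ in the interior of the slot.

\emph{The trailing part of a run.} Let this part be $(\tau,\tau+a]$ with $a>0$. The first run has no trailing slot, so there is a preceding run, which ends at $\tau$. Here $\beta$ is constant. Write $x=\tau+u$ and $y=y_0+u$, and put $g=\max(\beta-y_0,0)$.

Let $i$ and $j$ be the colors of the current and the preceding run. The total load $\rho\ge0$ of the other $k-2$ players is constant during the current run. At $x=\tau+a=\beta+y_0+a$, both $i$ and $j$ have load at most $\beta$. Hence
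\begin{equation}\label{eq:rho}
\rho\ge y_0+a-\beta\ge a-g.
\end{equation}
By \eqref{eq:last}, $m_i\ge x$ and $m_j\ge\tau=x-u$. By \eqref{eq:load}, the values $m$ of the other players sum to at least $\rho$. Thus
\[
h\ge h_0+\gamma\rho,\qquad\text{where }h_0=(2\gamma-k)x-\gamma u.
\]
Let $a'=\min(a,g)$. For $0<u<a'$ we have $y<\beta$, and
\[
h_0-\frac{\partial P}{\partial y}=\beta+(\gamma-2)y_0-2u\ge g-2u.
\]
As $\int_0^{a'}(g-2u)\,du=a'(g-a')\ge0$, the integral $\int_0^{a'}h_0\,du$ is at least the change in $\psi$ between $u=0$ and $u=a'$. If $a\le g$, we are done. If $a>g$, then $y>\beta$ for $g<u\le a$. In that case $k\ge3$, and on this range $\psi=0$ and $h_0=x/3-\gamma u\ge-\gamma a$. By \eqref{eq:rho}, the terms not yet used satisfy
\[
\int_g^a h_0\,du+\int_0^a\gamma\rho\,du\ge-\gamma a(a-g)+\gamma a\rho\ge0.
\]
This proves \eqref{eq:goal}.
\end{proof}

Enlarging Example~\ref{ex:basic} shows that the guarantee cannot be improved.

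\begin{theorem}\label{thm:tight}
For every $k\ge2$, the supremum of the price of stability over all $k$-player ISGs with uniform rewards is $\gamma_k$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bound, take integers $1\le s<\ell$ and put $q=s+\ell$. Player 1 owns a chain $p_1\to\dots\to p_{s+1}$. Player 2 owns a set $D$ of $s$ services that depend on $p_s$, and a set $C$ of $\ell$ services that depend on $p_{s+1}$. All remaining services of all players depend on every service of $C$.

Consider a PNE. An $s$-feasible set cannot contain $p_{s+1}$, so $\{p_1,\dots,p_s\}\cup D$ is the only maximal one. By Theorem~\ref{thm:char}, $D\subseteq A_s$. Since $|C|+|D|=q$, the set $C$ is not fully active before time $q$. Hence $|A_t|\le t$ for $t<s$, and $|A_t|\le t+s+1$ for $s\le t<q$. Up to an additive $O(kq)$, the welfare is at most
\begin{equation}\label{eq:low}
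\frac{q^2}2+s\ell.
\end{equation}
Now let Player 1 deploy the chain first and let Player 2 deploy $C$ first. Then $|A_t|\ge t$ for $t\le s$, $|A_t|\ge t+s$ for $s<t<\ell$, and $|A_t|=kt$ for $t\ge\ell$. Up to an additive $O(kq)$, the welfare is at least
\begin{equation}\label{eq:high}
\frac{\ell^2}2+s(\ell-s)+\frac{k(q^2-\ell^2)}2.
\end{equation}
As $q\to\infty$ with $s/q\to\xi\in(0,1/2]$, the ratio of \eqref{eq:high} to \eqref{eq:low} tends to
\[
F_k(\xi)=\frac{1+2k\xi-(k+3)\xi^2}{1+2\xi-2\xi^2}.
\]
Finally, $F_k(1/2)=(3k+1)/6$ and $F_2\bigl((\sqrt{13}-3)/2\bigr)=(11-\sqrt{13})/6$.
\end{proof}

Theorem~\ref{thm:char} also determines the \emph{price of anarchy}, the ratio of the optimal welfare to the welfare of the worst PNE.

\begin{theorem}\label{thm:poa}
Among ISGs with uniform rewards, $k$ players and $q$ services per player, the largest price of anarchy is $k(q+1)/(q+2k-1)$.
\end{theorem}

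\begin{proof}
In a PNE, for each $t<q$ some service is ready for $A_t$, and its owner has $t$ active services. So the welfare is at least $q(q-1)/2+kq=q(q+2k-1)/2$. No schedule has welfare above $kq(q+1)/2$. Both values are attained in the game of \citet[Theorem~9]{isg}, where the only dependencies are those of all other players' services on one service of Player 1. Deploying that service first is optimal, and deploying it last gives a PNE.
\end{proof}

Every PNE is therefore a $k$-approximation of the maximum welfare, which matches Theorem~\ref{thm:approx}. For the best equilibrium we can also prove a gap without Assumption~\ref{ass:bk}, by combining the constructions of Theorems~\ref{thm:two} and~\ref{thm:tight}.

\begin{theorem}\label{thm:best}
Fix $k\ge2$ and $\varepsilon>0$. The maximum welfare of a PNE in a $k$-player ISG with uniform rewards is NP-hard to approximate within a factor $\gamma_k-\varepsilon$.
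\end{theorem}

\begin{proof}
Let $(H,w)$ be an instance of \textsc{Vertex Separation} with $n$ vertices. Fix a rational $\xi\in(0,1/2)$ with $F_k(\xi)>\gamma_k-\varepsilon/2$. Put $q=Mn$, $s=\xi q$ and $\ell=q-s$, where $M$ is a large integer constant such that $s$ is an integer, $s>n$ and $\ell\ge s+2n+1$. Let $\theta=n+w+s+1$, so that $\theta<\ell$.

Player 2 owns $V$, a set $D$ of $s$ services and a set $C$ of $\ell-n$ services. Player 1 owns $\bar V$, a set $Z$ of $w+1$ services without predecessors, and a chain $p_1\to\dots\to p_{s+1}$. The set $\bar V$ depends on $V$ as in Theorem~\ref{thm:two}, and $p_1$ depends on all of $\bar V$. Each service of $D$ depends on $p_s$ and on all of $Z$. Each service of $C$ depends on $p_{s+1}$. All remaining services of all players depend on all of $C$.

Suppose that $(H,w)$ is a no-instance, and consider any PNE. For $t\le n$ nothing in $C\cup D$ is active, so by maximality $S_t=A_t\cap V$ has $t$ members. The sets $S_t$ are the prefixes of an ordering of $V$. Hence $|\partial S_t|\ge w+1$ for some $t<n$. At that time no chain service is active, and at most $t-w-1$ services of $\bar V$ are. Maximality gives $Z\subseteq A_t$. It follows that $p_{s+1}\notin A_\theta$, since otherwise Player 1 would have $\theta+1$ active services. So $A_\theta$ is contained in the $\theta$-feasible set
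\[
V\cup\bar V\cup Z\cup\{p_1,\dots,p_s\}\cup D,
\]
and equals it by maximality. As $V\cup D\subseteq A_\theta$, the set $C$ is not fully active before time $q$. Thus $|A_t|\le t+n$ for $t<s$, and $|A_t|\le t+s+2n+1$ for $s\le t<q$. The welfare is at most \eqref{eq:low} plus $O((n+k)q)$.

Suppose that $(H,w)$ is a yes-instance, and fix $z\in Z$. Player 2 deploys $V$ in an order that witnesses this, then $C$, then $D$. Player 1 first deploys $\bar V\cup(Z\setminus\{z\})$ so that each service is active when deployed, as in Theorem~\ref{thm:two}. She then deploys the chain, then $z$, then the rest. The other players use any order. Now $p_{s+1}$ becomes active at time $\theta$, and $C$ becomes fully active at time $\ell$. The players have $t$ active services at the following times $t$:
\begin{itemize}
\item Player 1, for $t\le\theta+1$ and for $t\ge\ell$;
\item Player 2, for $t\le n$ and for $t\ge\theta$;
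\item every other player, for $t\ge\ell$.
\end{itemize}
At all other times, the player in question has no service that is ready for $A_t$. Nobody is ever slack, so this schedule is a PNE. Its welfare is at least \eqref{eq:high} minus $O((n+k)q)$.

Both error terms are $O(kq^2/M)$. For large $M$, the ratio between the two cases therefore exceeds $\gamma_k-\varepsilon$.
\end{proof}

\subsection{ISGs with General Rewards}\label{sec:general}

Theorem~\ref{thm:main} fails even for rewards that are arbitrarily close to uniform, as part (i) below shows. \citet{isg} gave a two-player game without a PNE that has eight services and five dependencies, not counting those implied by transitivity. They conjectured that it is minimal in both respects. Part (ii) refutes this.

\begin{theorem}
There are ISGs without a PNE that have
(i) three players, six services and rewards in $\{1,1+\varepsilon\}$, for any $\varepsilon>0$; or
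(ii) two players, six services and four dependencies.
\end{theorem}

\begin{proof}
(i) For $i\in\mathbb Z_3$, player $i$ owns $x_i$ with reward $1$ and $y_i$ with reward $1+\varepsilon$, and $y_i$ depends on $x_{i-1}$. Her best response starts with $x_i$ exactly when player $i-1$ does not start with $x_{i-1}$. This cannot hold for all three players.

(ii) Player 1 owns $a,b,c$ with rewards $1,4,3$. Player 2 owns $u,v,w$ with rewards $1,4,2$. The dependencies are $a\to b$, $b\to v$, $u\to v$ and $u\to c$. Everything is active at time $3$, so we count only what is earned at times $1$ and $2$.

If Player 2 starts with $u$, the only best response of Player 1 is $(c,a,b)$, which earns $7$ while every other order earns at most $6$. Against it, Player 2 earns at most $4$ by starting with $u$, but $5$ with $(w,u,v)$. If Player 2 does not start with $u$, the only best response of Player 1 is $(a,b,c)$, which earns $6$ while every other order earns at most $5$. Against it, Player 2 earns $6$ with $(u,v,w)$ and at most $5$ otherwise. In both cases Player 2 wants to deviate.
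\end{proof}

\section{Conclusions}

With uniform rewards, any plan for $k$ players can be made stable in linear time while losing at most a factor $\gamma_k$ in welfare, and this loss is unavoidable in the worst case. For large $k$, the factor is about half of the worst-case loss $k$ of an arbitrary equilibrium. Our lower bound needs $q\to\infty$, so the exact price of stability for each pair $(k,q)$ remains open. It would also be interesting to know what welfare guarantees approximate equilibria can offer under general rewards.

\end{document}
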